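# A short proof of the limit theorem for greedy approximations to minimal k-point random graphs

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Hero and Michel bounded the a.s. limiting behavior of the weight of a greedy graph spanning $\lfloor\alpha n\rfloor$ of $n$ i.i.d. points in $[0,1]^d$, for quasi-additive weight functionals. We give a short proof which, like theirs, starts from the Redmond–Yukich limit theorem, but needs no large deviations and no block approximation of the density. Our bound holds for every Lebesgue density. Under their variation hypothesis it yields their bound, as a non-strict inequality, and their rate in the partition resolution. One boundary case, in which the most probable cells have total probability exactly $\alpha$, in general requires an extra term of the same order. An example with a step density shows that this term cannot simply be omitted.**

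## I. Introduction

Let $\mathcal X_n=\{x_1,\dots,x_n\}$ be a set of points in $[0,1]^d$, and let $L(F)$ be the weight of a minimal graph, such as a spanning tree or a tour, on a finite set $F$. The minimal $k$-point graph problem asks for a $k$-point subset of $\mathcal X_n$ of least weight. For spanning trees it is NP-hard even in the plane, as shown by Ravi, Sundaram, Marathe, Rosenkrantz and Ravi [2], who gave an approximation algorithm based on a grid partition.

Hero and Michel [1] studied a $d$-dimensional greedy version of that algorithm on i.i.d. samples. Their main result, [1, Theorem 2], locates the normalized greedy weight within an explicit distance of a truncated Rényi entropy integral. It underlies later work on entropic graphs [7] and anomaly detection [8]. For the exact planar $k$-point traveling salesman problem, constant-factor probabilistic bounds were obtained by Blanchard, Jacquillat and Jaillet [9].

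The only proof of the Hero–Michel theorem known to us is the original one. It uses five lemmas, two applications of Sanov's theorem with Borel–Cantelli, a block approximation of the density, and separate arguments for expectations. We keep its general plan, which is to compare the greedy graph with the graph on a union of cells and to invoke the continuity of $L$. We change the comparison in two ways. First, we use a *fixed number* of the most populated cells, so that we never have to identify the cell at which the algorithm stops. Second, we dispose of cells of equal probability by subtracting one constant from the integrand.

The contributions are the following.

1. A proof of the limit theorem from two short lemmas and the strong law of large numbers. It applies to every density and gives the a.s. bound and the bound in mean together.
2. The bound and rate of [1] as a corollary under their variation hypothesis, with a factor 2 removed. The inequality is non-strict, and an extra term is in general needed in one boundary case.
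3. An example showing that, without such a term, the bound of [1] fails in that case for a step density.

Section II recalls the facts about $L$ that we use, and Section III describes the algorithm. The theorem is stated and compared with [1] in Section IV, and proved in Section V. Section VI contains the examples. All references to [1] are to the 1998 technical report.

## II. Background

Throughout, $d\ge2$, $0<\gamma<d$ and $\nu=(d-\gamma)/d$. The points $x_1,x_2,\dots$ are i.i.d. on $[0,1]^d$ with distribution $P$ and Lebesgue density $f$. For a Borel set $E$ we write

$$N_n(E)=\operatorname{card}(\mathcal X_n\cap E),\qquad I(E)=\int_E f^\nu(x)\,dx .$$

### A. Minimal Euclidean Graphs

Give an edge $e$ the weight $|e|^\gamma$, and let $L(F)\ge 0$ be the least total weight of a graph of a prescribed type on $F$. The standard examples are the minimal spanning tree (MST) and the traveling salesman tour.

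### B. Quasi-additive Functionals

As in [1], we assume that $L$ is quasi-additive with exponent $\gamma$ in the sense of Redmond and Yukich [3], [4]. This assumption enters only through two facts, which the reader may take as the hypotheses on $L$.

The first is part of the definition: $L(\emptyset)=0$, and there is a constant $C_3$ such that for finite sets $F\subset G\subset[0,1]^d$

$$|L(G)-L(F)|\le C_3\,\operatorname{card}(G\setminus F)^{\nu}. \tag{1}$$

The second is the limit theorem for graphs spanning the whole sample, which extends results of Beardwood, Halton and Hammersley [5] and Steele [6]. It is also the starting point of [1].

**Theorem 1** (Redmond and Yukich [4]). *There is a constant $\beta=\beta_{L,\gamma}\ge0$ such that, for every density $g$ on $[0,1]^d$ and every i.i.d. sequence $y_1,y_2,\dots$ with density $g$,*

$$\lim_{n\to\infty}L(\{y_1,\dots,y_n\})/n^\nu=\beta\int g^\nu(x)\,dx\qquad(a.s.)$$

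## III. Greedy k-point Graphs

Fix $\alpha\in[0,1]$ and put $k=\lfloor\alpha n\rfloor$. Partition $[0,1]^d$ into $m^d$ disjoint cubes of side $1/m$, called cells. The algorithm of [1] is as follows.

1. Rank the cells by decreasing number of sample points, breaking ties lexicographically.
2. Let $B_n$ be the union of the shortest initial segment of this ranking that contains at least $k$ points.
3. Output a $k$-point set $S_n\subset\mathcal X_n\cap B_n$ of least weight.

Our theorem allows any measurable choice of $k$ points in Step 3.

To describe the limit, list the cell probabilities as $\varphi_1\ge\dots\ge\varphi_{m^d}$, and put $\varphi_{m^d+1}=0$. Let $q\ge0$ be the least integer for which

$$p:=\varphi_1+\dots+\varphi_q\ge\alpha .$$

Let $\mathcal A$ be the class of unions of $q$ cells whose probabilities are $\varphi_1,\dots,\varphi_q$. Let $\partial\mathcal A$ be the union of the cells that belong to some but not all members of $\mathcal A$.

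A cell of probability greater than $\varphi_q$ belongs to every member of $\mathcal A$, and a cell of smaller probability belongs to none. Hence $f$ has the same average

$$t=m^d\varphi_q$$

on every cell of $\partial\mathcal A$. If $\alpha=0$, then $\partial\mathcal A$ is empty and $t$ is not needed.

## IV. Limit Theorem for the Greedy Approximation

**Theorem 2.** *Let $L$ be quasi-additive, let $f$ be any density on $[0,1]^d$, and fix $\alpha\in[0,1]$, $m\ge1$ and $A\in\mathcal A$. Put*

$$\Delta=\beta\int_{\partial\mathcal A}|f^\nu(x)-t^\nu|\,dx+C_3(p-\alpha)^\nu .$$

*Then*

$$\limsup_{n\to\infty}\big|L(S_n)/n^\nu-\beta I(A)\big|\le\Delta\qquad(a.s.) \tag{2}$$

*in each of the following cases:*

*(a) $p>\alpha$;*

*(b) $\alpha\in\{0,1\}$, or all cells have the same probability;*

*(c) Step 3 is carried out by discarding points from the last cell of $B_n$ only.*

*In the remaining case, where necessarily $p=\alpha$, (2) holds with $\Delta+2C_3\varphi_{q+1}^\nu$ in place of $\Delta$. In every case the same bound holds with $E[L(S_n)]$ in place of $L(S_n)$.*

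The bound in [1] is expressed through the total variation $v(\cdot)$ of $f^\nu$, with $v(\emptyset)=0$. We need only two properties of $v$, both of which are also used in [1]. For the cube and for each cell,

$$\sup_Q f^\nu-\inf_Q f^\nu\le v(Q), \qquad\text{and}\qquad \sum_{\text{cells }Q}v(Q)\le V:=v([0,1]^d). \tag{3}$$

**Corollary 1** (the bound of [1]). *Suppose that (3) holds with $V<\infty$. Then*

$$\Delta\le\delta:=2\beta m^{-d}\sum_{\text{cells }Q}v(Q\cap\partial\mathcal A)+C_3(p-\alpha)^\nu ,$$

*even with the factor 2 deleted. Moreover,*

$$\delta+2C_3\varphi_{q+1}^\nu\le2\beta Vm^{-d}+3C_3(1+V)\,m^{\gamma-d}=O(m^{\gamma-d}).$$

*Proof of Corollary 1*

On a cell $Q\subset\partial\mathcal A$, the average $t$ lies between $\inf_Qf$ and $\sup_Qf$. Therefore $|f^\nu-t^\nu|\le v(Q)$ on $Q$, and integration gives the first claim. Next, $\inf f\le1$, so $\sup f^\nu\le1+V$ and $\varphi_1^\nu\le(1+V)m^{\gamma-d}$. Both $p-\alpha$ and $\varphi_{q+1}$ are at most $\varphi_1$. Together with (3), this gives the second claim. □

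The following remarks relate these statements to [1, Theorem 2].

1. The inequality in [1] is printed as strict. It has to be read as non-strict, since $\delta=0$ when $\alpha=1$.

2. In [1] the class $\mathcal A$ is first described as the class of unions of cells of least probability not below $\alpha$, and is then constructed by ranking the cells. The two descriptions can differ. We use the ranking, as does the proof in [1]. Example 2 shows that the other description does not work.

3. The variation in [1] is defined through sums $\sum_i|f^\nu(z_i)-f^\nu(z_{i-1})|$ over countable sets of points, with no order prescribed. If all orders are allowed, then (3) holds, but finite variation forces $f$ to be a.e. constant: otherwise one could alternate indefinitely between two separated ranges of values. On this literal reading, case (b) and Corollary 1 give the theorem of [1] for every $\alpha$.

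4. The discussion in [1] shows that step densities and truncated Gaussians are meant to be included. For any notion of variation that dominates the oscillation on cells, we obtain the bound $\delta$ in cases (a)–(c). Outside those cases the bound can be false, by Example 1. The original proof assumes $p>\alpha$ in its inequality (30).

5. No regularity is needed for our bounds to vanish as $m\to\infty$. Let $f_m$ be the function obtained by averaging $f$ on each cell. Then $f_m=t$ on $\partial\mathcal A$, so the integral in $\Delta$ is at most $\int|f-f_m|^\nu\le\|f-f_m\|_1^\nu\to0$. Also $\varphi_1\to0$, because $f$ is integrable.

## V. Proof of Theorem 2

The first lemma restricts Theorem 1 to a fixed set. It is stated without proof as Lemma 6 in [1], and we supply the standard thinning argument. The second lemma handles ties.

**Lemma 1.** *For every Borel set $E\subset[0,1]^d$, almost surely*

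$$N_n(E)/n\to P(E)\qquad\text{and}\qquad L(\mathcal X_n\cap E)/n^\nu\to\beta I(E).$$

*Proof of Lemma 1*

The first limit is the strong law of large numbers. The second is trivial if $P(E)=0$. Otherwise, the successive $x_i$ that fall in $E$ form an i.i.d. sequence with density $f1_E/P(E)$, and $\mathcal X_n\cap E$ consists of its first $N_n(E)$ terms. By Theorem 1, $L(\mathcal X_n\cap E)/N_n(E)^\nu\to\beta I(E)/P(E)^\nu$. Multiply by $(N_n(E)/n)^\nu$. □

**Lemma 2.** *If $A,A'\in\mathcal A$, then $|I(A)-I(A')|\le\int_{\partial\mathcal A}|f^\nu-t^\nu|$.*

*Proof of Lemma 2*

The two sets have the same volume, so

$$I(A)-I(A')=\int(1_A-1_{A'})(f^\nu-t^\nu).$$

Now use $|1_A-1_{A'}|\le1_{\partial\mathcal A}$. □

*Proof of Theorem 2*

The case $\alpha=0$ is trivial and the case $\alpha=1$ is Theorem 1, so let $0<\alpha<1$. Fix a realization for which the sample points are distinct and the limits of Lemma 1 hold for each of the finitely many unions of cells. Let $A_n$ be the union of the first $q$ cells in the ranking of Step 1.

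For large $n$, of any two cells with different probabilities, the more probable one contains more points. The $j$-th ranked cell then has probability $\varphi_j$ for every $j$, and in particular $A_n\in\mathcal A$. Since $\mathcal A$ is finite,

$$N_n(A_n)/n\to p,\qquad L(\mathcal X_n\cap A_n)/n^\nu-\beta I(A_n)\to0. \tag{4}$$

Let $r_n=\operatorname{card}(S_n\setminus A_n)$ and $\rho=\limsup r_n/n$. To pass from $S_n$ to $\mathcal X_n\cap A_n$, we delete $r_n$ points and then add $N_n(A_n)-k+r_n$ points. Apply (1) to each of these operations, divide by $n^\nu$, and use (4) and Lemma 2. The result is

$$\limsup_{n\to\infty}\big|L(S_n)/n^\nu-\beta I(A)\big|\le\beta\int_{\partial\mathcal A}|f^\nu-t^\nu|+C_3(p-\alpha+\rho)^\nu+C_3\rho^\nu. \tag{5}$$

It remains to bound $\rho$. Whenever $N_n(A_n)\ge k$, we have $B_n\subset A_n$ and hence $r_n=0$. In case (a) this happens for all large $n$, by (4). If all cells have the same probability it happens for every $n$, because the $q$ most populated cells hold at least $qn/m^d=pn\ge k$ points. So $\rho=0$ in cases (a) and (b), and (5) becomes (2).

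Now suppose that $p=\alpha$. Since $\alpha<1$, we have $\varphi_{q+1}>0$, so for large $n$ the first $q+1$ cells hold more than $k$ points. Then $S_n\setminus A_n$ lies in the $(q+1)$-th cell. Thus $\rho\le\varphi_{q+1}$, and (5) gives the bound with the extra term. In case (c), if $N_n(A_n)<k$ then every point of $A_n$ is retained, so $r_n=k-N_n(A_n)=o(n)$ by (4). Hence $\rho=0$ in that case too.

Finally, (1) with $F=\emptyset$ gives $0\le L(S_n)/n^\nu\le C_3$. By the reverse Fatou lemma, each of the a.s. bounds therefore also bounds $\limsup E\big|L(S_n)/n^\nu-\beta I(A)\big|$. This implies the assertion about $E[L(S_n)]$. □

## VI. Examples

In both examples $d=2$, $\gamma=1$ and $m=2$, and $L$ is the length of the MST, for which $\beta>0$ [6].

*Example 1: the boundary case.* Let $\alpha=2/3$, and let Step 3 choose a subset of least weight. Put

$$Q=[0,\tfrac12)^2,\qquad D=[\tfrac34,1]^2,\qquad f=\tfrac83\,1_Q+\tfrac{16}3\,1_D .$$

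Then $p=P(Q)=\alpha$ and $\mathcal A=\{Q\}$. Since $\partial\mathcal A$ is empty, $\delta=0$ for any notion of variation. The bound of [1] would therefore say that $L(S_n)/\sqrt n\to\beta I(Q)$.

Let $H$ be the left half of $Q$. Then $P(H\cup D)=\alpha$, and

$$I(H\cup D)=\frac1{2\sqrt6}+\frac1{4\sqrt3}<\frac1{\sqrt6}=I(Q).$$

Consider the event $E_n=\{N_n(Q)<k\}$. The sequence $N_n(Q)-2n/3$ is a centered nondegenerate random walk. Hence $E_n$ a.s. occurs infinitely often, and its probability tends to $1/2$.

For large $n$, on $E_n$ the set $B_n$ contains the whole sample, so $S_n$ has least weight among all $k$-point subsets. One such subset is obtained from $\mathcal X_n\cap(H\cup D)$ by adding or deleting $o(n)$ points. By (1) and Lemma 1,

$$L(S_n)/\sqrt n\le\beta I(H\cup D)+o(1)\qquad\text{on }E_n .$$

Thus $\liminf L(S_n)/\sqrt n<\beta I(Q)$ a.s.

Off $E_n$, the set $S_n$ is $\mathcal X_n\cap Q$ with $o(n)$ points deleted, so $L(S_n)/\sqrt n=\beta I(Q)+o(1)$. Since the normalized weights are bounded,

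$$\limsup_{n\to\infty}E[L(S_n)]/\sqrt n\le\tfrac12\beta\,[I(Q)+I(H\cup D)]<\beta I(Q).$$

The bound $\delta$ therefore fails both almost surely and in mean.

*Example 2: the class $\mathcal A$.* Let $f$ be constant on each of the four cells, with cell probabilities $0.4$, $0.3$, $0.2$ and $0.1$, and let $\alpha=1/2$. There are two unions of cells of least probability not below $\alpha$, and both have probability exactly $\alpha$. If these were taken as the class $\mathcal A$, then $\delta$ would vanish. But their integrals $I$ are $(\sqrt{0.4}+\sqrt{0.1})/2$ and $(\sqrt{0.3}+\sqrt{0.2})/2$, which differ, so the bound cannot hold for both.

## VII. Conclusion

Given the Redmond–Yukich theorem, the greedy limit theorem follows from the eventual agreement of the empirical and true cell rankings, the continuity of $L$, and a one-line identity for tied cells. The stopping rule matters only through the number of selected points outside the $q$ most populated cells. That number is eventually zero when $p>\alpha$. When $p=\alpha$, discarding points from the last cell only is enough to retain the bound of [1].
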